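# On the inheritance of spectral gaps among generalized preconditioned Crank-Nicolson Metropolis algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized preconditioned Crank-Nicolson (gpCN) proposals on a Hilbert space are considered. We determine all pairs of such proposals for which a spectral gap of the first Metropolis algorithm implies a spectral gap of the second. The mean operator of the second proposal must be a function of that of the first. This function is a power for arbitrary likelihoods, a generating function for log-concave likelihoods, and a Schur function for Gaussian likelihoods. As a consequence, in linear inverse problems it is always safe to divide the gpCN step size by a factor of at least $\sqrt2$, and no smaller factor greater than one is safe. We also characterize the sets of step sizes at which the pCN Metropolis algorithm can have a spectral gap.

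## 1 Introduction

Let $\mu_0=N(0,C)$ be a Gaussian prior on a real separable Hilbert space $\mathcal H$, with $\ker C=\{0\}$. Let the target measure $\mu$ be given by

$$\frac{d\mu}{d\mu_0}(u)=\frac1Z\,e^{-\Phi(u)},$$

where the *potential* $\Phi:\mathcal H\to[0,\infty)$ is measurable and $Z$ is the normalizing constant. The pCN Metropolis algorithm [6] samples $\mu$ by means of a $\mu_0$-reversible autoregressive proposal. Related to the operator weighted proposals of [7],[13], Rudolf and Sprungk [17] introduced the gpCN proposals

$$P(u,\cdot)=N\big(Au,\;s^2(C^{-1}+\Gamma)^{-1}\big).$$

Here $s$ is a step size, the operator $\Gamma$ carries information on the likelihood, and the *mean operator* $A$ is chosen to make $P$ reversible with respect to $\mu_0$. The case $\Gamma=0$ is pCN.

Spectral gaps of pCN are known under Lipschitz and growth conditions [9], for bounded potentials [18], for smooth convex potentials [1], and for quasiconvex potentials bounded on balls [12]. For gpCN, it is shown in [17] that a gap of pCN passes to gpCN once the target is restricted to a large ball, and it is conjectured that the restriction can be dropped.

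That conjecture concerns one pair of proposals. In practice $s$ and $\Gamma$ are changed many times during tuning, so we ask about all pairs: *which changes of the proposal can never destroy the spectral gap?* Statements of this type are known for Gibbs samplers as solidarity principles [4]. We are not aware of a classification for Metropolis proposals.

Our main result, stated in Theorems 6, 7, 9 and 11, is as follows. Let $P,P'$ be gpCN proposals with mean operators $A,A'$. A gap with proposal $P$ implies a gap with proposal $P'$, for every potential in a given class, if and only if $A'=g(A)$ with $g$ as in the table.

| Potentials | Functions $g$ |
|---|---|
| all, or all Lipschitz | $z^n$ with $n\ge1$ |
| convex and Lipschitz; convex if $\dim\mathcal H<\infty$ | $\sum p_nz^n$ with $p_n\ge0$, $\sum p_n\le1$, $\sum np_n<\infty$ |
| convex, $\dim\mathcal H=\infty$ | $z^n$, or as in the previous row with $\sum p_n<1$ |
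| quadratic | holomorphic on the unit disc and bounded by one |

In particular, the conjecture fails for every $\Gamma\ne0$ in infinite dimensions. The classification has three consequences for the step size.

- For quadratic potentials and fixed $\Gamma$, passing from $s$ to $s'\le s/\sqrt2$ preserves the gap. If $\Gamma$ has infinite rank, every other change of $s$ destroys it in some linear problem with finitely many observations (Theorem 13).
- In infinite dimensions, two proposals have a gap for the same quadratic potentials exactly when they are Crank-Nicolson discretizations of the same Ornstein-Uhlenbeck equation (Theorem 14).
- In dimension at least two, the values of $\sqrt{1-s^2}$ at which pCN has a gap can form any $F_\sigma$ multiplicative semigroup, and no other set (Theorem 15). For instance, there is a Lipschitz potential on $\mathbb R^2$ for which pCN has a gap if and only if $s^2$ is rational.

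We compare only the existence of gaps, not their size.

The proofs start from a criterion in terms of acceptance probabilities. Its necessity is due to Roberts and Tweedie [16]. Its sufficiency rests on hypercontractivity, in the spirit of [15]. The criterion leads to questions about orbits of $A$, akin to orbit reflexivity [8]. In the quadratic case it leads to the Stein order, whose connection with Nevanlinna-Pick interpolation is known for matrices, see [5] and [10, Section 5.4].

Section 2 collects the notation and the criterion. Section 3 contains the classification, Section 4 its consequences for the step size, and Section 5 an outlook. The classical results we use are stated in Appendix A, and one technical construction is given in Appendix B.

## 2 Preliminaries

### 2.1 gpCN proposals and their mean operators

Let $s\in(0,1)$ and let $\Gamma$ be bounded, self-adjoint and positive semidefinite. Set

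$$H=C^{1/2}\Gamma C^{1/2},\qquad B=\sqrt{I-s^2(I+H)^{-1}},\qquad a=\sqrt{1-s^2},\qquad b=\|B\|<1 .$$

By [17, Lemma 2] and its proof, the operator $A=f(C\Gamma)$ with $f(z)=\sqrt{1-s^2/(1+z)}$ is bounded, has spectrum in $[a,b]$, and satisfies $AC^{1/2}=C^{1/2}B$. The gpCN proposal is

$$P(u,\cdot)=N(Au,Q),\qquad Q=C^{1/2}(I-B^2)C^{1/2}.$$

Its $n$-step kernel $P^n$ has the same form with $A^n,B^n$ in place of $A,B$.

The Metropolis kernel $M$ accepts a proposed state $v$ with probability $\min\{1,e^{\Phi(u)-\Phi(v)}\}$. We write $\operatorname{gap}(M)=1-\|M\|_{L_2^0(\mu)}$. Objects belonging to a second gpCN proposal $P'$ carry a prime.

The operator $B-aI$ is positive semidefinite and compact. Hence $B$ has an orthonormal basis of eigenvectors, and its set $\mathcal E\subset[a,b]$ of eigenvalues is finite or accumulates only at $a$. For $\beta\in\mathcal E$ we fix a unit eigenvector $e_\beta$ and put $x_\beta=C^{1/2}e_\beta$, so that $Ax_\beta=\beta x_\beta$.

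For $e=C^{1/2}y$ let $\ell_e=\langle y,\cdot\rangle$. This continuous functional satisfies $\ell_e(C^{1/2}h)=\langle e,h\rangle$. If $Be=\beta e$, then $\ell_e\circ A=\beta\ell_e$. For $\beta>a$ we have $e_\beta\in\operatorname{Im}H\subset\operatorname{Im}C^{1/2}$, and we abbreviate $\ell_\beta=\ell_{e_\beta}$.

Let $g$ be holomorphic on the unit disc $\mathbb D$ with real Taylor coefficients. Since $A$ has spectral radius less than one, the power series $g(A)$ converges in norm, and $g(A)C^{1/2}=C^{1/2}g(B)$. Thus $A'=g(A)$ if and only if $B'=g(B)$. In that case

$$g(a)=a'\qquad\text{if }\dim\mathcal H=\infty, \tag{1}$$

because $g(B)-g(a)I$ and $B'-a'I$ are both compact.

**Lemma 1 (Test vectors).** Let $\mathcal G$ be a set of bounded real functions on $\mathcal E$. Suppose that for every $h\in\mathcal H$ there is $g\in\mathcal G$ with $B'h=g(B)h$. Then $B'=g(B)$ for some $g\in\mathcal G$.

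*Proof.* Every eigenvector of $B$ is an eigenvector of $B'$. So $B'$ acts as a scalar on each eigenspace of $B$. Now apply the hypothesis to a vector with a nonzero component in each eigenspace. ∎

**Remark 2.** The gpCN family is closed under the operations that occur below. Let $g$ be smooth and nondecreasing on $[a,b]$ with values in $(0,1)$, and set $s'^2=1-g(a)^2$. Then $s'^2(I-g(B)^2)^{-1}-I=H\chi(H)$ for a continuous function $\chi\ge0$. Therefore $B'=g(B)$ is the gpCN proposal with step size $s'$ and $\Gamma'=\Gamma^{1/2}\chi(\Gamma^{1/2}C\Gamma^{1/2})\Gamma^{1/2}$.

### 2.2 A criterion for the spectral gap

Let $\bar\alpha(u)=\int\min\{1,e^{\Phi(u)-\Phi(v)}\}\,P(u,dv)$ be the probability of acceptance at $u$.

**Proposition 3 (Gap criterion).** The following are equivalent.

1. $\operatorname{gap}(M)>0$.
2. $\alpha_*:=\operatorname{ess\,inf}\bar\alpha>0$.
3. There are $c,\delta>0$ such that, for $\mu_0$-almost every $u$,

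$$P\big(u,\{v:\Phi(v)\le\Phi(u)+c\}\big)\ge\delta. \tag{2}$$

If $\Phi$ is continuous, "almost every" can be replaced by "every".

*Proof.* Let $\pi_c(u)$ be the left-hand side of (2). Then $e^{-c}\pi_c\le\bar\alpha\le\pi_c+e^{-c}$, so statements 2 and 3 are equivalent. For continuous $\Phi$ the function $\bar\alpha$ is continuous. As $\mu_0$ has full support, this gives the last assertion.

Put $w=e^{-\Phi}$, $\eta(du,dv)=\mu_0(du)P(u,dv)$ and

$$F(S,T)=\int_{S\times T}\min\{w(u),w(v)\}\,\eta(du,dv).$$

The operator $M$ is positive [17, Theorem 11]. By Cheeger's inequality [14], it has a gap if and only if

$$\varphi=\inf_{0<\mu(S)\le1/2}\frac{F(S,S^c)}{Z\mu(S)}>0.$$

We have $F(S,\mathcal H)=Z\int_S\bar\alpha\,d\mu$, and $\mu$ has no atoms. Hence $\varphi\le\alpha_*$, and statement 1 implies statement 2.

Conversely, let $\alpha_*>0$ and $0<\mu(S)\le1/2$. Set $\epsilon=(1-b)/(1+b)$ and $S_t=S\cap\{w>t\}$. By (A1),

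$$F(S,S)=\int_0^1\eta(S_t\times S_t)\,dt\le\mu_0(S)^\epsilon\int_0^1\mu_0(S_t)\,dt=\mu_0(S)^\epsilon\,Z\mu(S).$$

If $\mu_0(S)^\epsilon\le\alpha_*/2$, it follows that $F(S,S^c)\ge\alpha_*Z\mu(S)/2$.

Otherwise we use $\mu_0(S^c)\ge Z\mu(S^c)\ge Z/2$. Then (A1) gives

$$\eta(S\times S^c)\ge c_1:=(1-b)(\alpha_*/2)^{1/\epsilon}Z/2.$$

Choose $\tau>0$ with $\mu_0(w<\tau)\le c_1/4$. Both marginals of $\eta$ equal $\mu_0$, so $F(S,S^c)\ge\tau c_1/2$. Thus $\varphi>0$. ∎

Condition (2) is stable under composition. If it holds for $P$ and $P'$, then it holds for $PP'$ with constants $c+c'$ and $\delta\delta'$. The exceptional sets cause no difficulty because $\mu_0P=\mu_0$.

**Corollary 4.** If $\Phi$ is Lipschitz, then $\operatorname{gap}(M)>0$ if and only if $\sup_u\,[\Phi(Au)-\Phi(u)]<\infty$.

*Proof.* Use $|\Phi(Au+\xi)-\Phi(Au)|\le\operatorname{Lip}(\Phi)\|\xi\|$ in (2), with $\xi\sim N(0,Q)$. ∎

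## 3 Comparison of gpCN Metropolis algorithms

**Definition 5 (Inheritance).** We say that $P'$ *inherits from $P$* over a class of potentials if $\operatorname{gap}(M)>0$ implies $\operatorname{gap}(M')>0$ for every potential in the class.

### 3.1 Arbitrary potentials

**Theorem 6 (Powers).** The following are equivalent.

1. $P'$ inherits from $P$ over all potentials.
2. $P'$ inherits from $P$ over all Lipschitz potentials.
3. $A'=A^n$ for some integer $n\ge1$.

*Proof.* If statement 3 holds, then $P'=P^n$, and statement 1 follows by composing (2). Clearly 1 implies 2.

Assume that 3 fails. Let $\mathcal G$ consist of the zero function, the functions $z^n$ with $n\ge0$, and the functions $\beta^i\mathbf 1_{\{\beta\}}$ with $\beta\in\mathcal E$ and $i\in\mathbb Z$. Since $B'$ is invertible and $\|B'\|<1$, we have $B'\ne g(B)$ for all $g\in\mathcal G$. By Lemma 1 there is a vector $h$, necessarily nonzero, with $B'h\neq g(B)h$ for all $g\in\mathcal G$.

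Let $\beta$ be the largest eigenvalue of $B$ in whose eigenspace $h$ has a nonzero component. Put $x=C^{1/2}h$ and $x_*=C^{1/2}\mathbf 1_{\{\beta\}}(B)h$. Then $\beta^{-n}A^nx\to x_*\ne0$ and

$$A'x\notin\{0\}\cup\{A^nx:n\ge0\}\cup\{\beta^ix_*:i\in\mathbb Z\}. \tag{3}$$

Define $u_k=\beta^{-k^2}x$ and $S=\{A^nu_k:k\ge1,\ n\ge0\}$. We claim that

$$\liminf_{k\to\infty}\operatorname{dist}(A'x,\beta^{k^2}S)>0. \tag{4}$$

If not, then $\beta^{k^2-j_k^2}A^{n_k}x\to A'x$ along a subsequence. Passing to a further subsequence, one of three cases occurs.

- If always $j_k<k$, the limit is $0$.
- If always $j_k=k$, the limit lies in $\{0\}\cup\{A^nx:n\ge0\}$.
- If always $j_k>k$, note that $\|\beta^{-n}A^nx\|$ is bounded above and away from zero, and that $A'x\neq0$. So the integers $k^2-j_k^2+n_k$ are bounded. Then $n_k\to\infty$, and the limit is $\beta^ix_*$ for some $i$.

Each case contradicts (3), which proves (4).

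The norm $|u|=\sup_{n\ge0}\|A^nu\|$ is equivalent to $\|\cdot\|$ and satisfies $|Au|\le|u|$. Let $\Phi(u)=\inf_{y\in S}|u-y|$. This potential is Lipschitz, and $AS\subset S$ gives $\Phi(Au)\le\Phi(u)$. On the other hand, $\Phi(u_k)=0$, while $\Phi(A'u_k)\to\infty$ by (4). By Corollary 4, statement 2 fails. ∎

### 3.2 Convex potentials

Convex potentials are always understood to be continuous. Let

$$\mathcal P=\Big\{g(z)=\sum_{n\ge0}p_nz^n:\ p_n\ge0,\ g(1)\le1\Big\},\qquad g'(1):=\sum_n np_n\in[0,\infty].$$

The set $\mathcal P$ is convex and compact under coefficientwise convergence. The map $g\mapsto g(A)$ is norm continuous on it.

If $\mathcal E$ is finite, every $g\in\mathcal P$ agrees on $\mathcal E\cup\{1\}$ with a polynomial in $\mathcal P$. This holds because, in finite dimensions, a countable convex combination of points lies in their convex hull. If $\mathcal E$ is infinite, then $g(A)$ determines $g$ by the identity theorem.

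**Theorem 7 (Generating functions).** $P'$ inherits from $P$ over the convex Lipschitz potentials if and only if $A'=g(A)$ for some $g\in\mathcal P$ with $g'(1)<\infty$.

*Proof.* Let $g$ be as stated and suppose that $\Phi(Au)\le\Phi(u)+c$ for all $u$, with $c\geq0$. By convexity,

$$\Phi(A'u)\le\sum_np_n\Phi(A^nu)+(1-g(1))\Phi(0)\le\Phi(u)+c\,g'(1)+\Phi(0).$$

So Corollary 4 gives inheritance.

For the converse, suppose first that $A'\ne g(A)$ for all $g\in\mathcal P$. By Lemma 1 there is $x$ such that $A'x$ lies outside the compact convex set $\{g(A)x:g\in\mathcal P\}$. Hence there is a continuous linear functional $\ell$ with $\ell(A'x)>\sup_n\ell(A^nx)$. The potential

$$\Phi(u)=\sup_{n\ge0}\ell(A^nu)$$

is nonnegative, since $A^n\to0$. It is convex, Lipschitz and positively homogeneous. It satisfies $\Phi(Au)\le\Phi(u)$ and $\Phi(A'x)>\Phi(x)$. By homogeneity and Corollary 4, inheritance fails.

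It remains to exclude that $A'=g(A)$ with $\mathcal E$ infinite and $g'(1)=\infty$. Choose disjoint infinite sets $\mathcal E_1,\mathcal E_2,\dots\subset\mathcal E\setminus\{a\}$.

For each $k$, the sequences $(\beta^n)_{n\ge0}$ with $\beta\in\mathcal E_k$ span a dense subspace of $c_0$. Indeed, a summable sequence annihilating them has a generating function that vanishes on $\mathcal E_k$, hence identically. Approximate $(n\mathbf 1_{\{n\le N\}})_n$ uniformly within distance one, with $N$ large. This yields a finite set $F_k\subset\mathcal E_k$ and numbers $c_\beta$ such that

$$t_n^{(k)}=\sum_{\beta\in F_k}c_\beta\beta^n\quad\text{satisfies}\quad t_n^{(k)}\le n+1\ \text{ for all }n,\qquad\sum_np_nt_n^{(k)}\ge k.$$

Put $\lambda_k=\epsilon_k\sum_{\beta\in F_k}\ell_\beta$, with $\epsilon_k>0$ so small that $\|\lambda_k\|\le1$. Put $u_k=\epsilon_k^{-1}\sum_{\beta\in F_k}c_\beta x_\beta$. Then $\lambda_j(A^nu_k)$ equals $t_n^{(k)}$ for $j=k$ and vanishes otherwise. The potential

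$$\Phi(u)=\sup_{j\ge1,\ n\ge0}\big(\lambda_j(A^nu)-n\big)_+$$

is convex and Lipschitz, and $\Phi(Au)\le\Phi(u)+1$. However, $\Phi(u_k)\le1$ and $\Phi(A'u_k)\ge\lambda_k(A'u_k)\ge k$. So inheritance fails. ∎

Without a Lipschitz bound, the noise of the proposal matters as well. In infinite dimensions it produces a further obstruction, which is isolated in the next lemma. The proof is given in Appendix B.

**Lemma 8.** Let $\dim\mathcal H=\infty$. Suppose that $\mathcal R=\{q\in\mathcal P:q(A)=A'\}$ is nonempty, and that every $q\in\mathcal R$ satisfies $q(1)=1$ and is not a monomial. Then there is $\Delta>0$ with the following property. For all $\epsilon,r>0$ there are a convex potential $\Psi$ and a point $u_0$ such that

- (a) $\Psi(u)=0$ whenever $\|u\|\le r$;
- (b) $P(u,\{\Psi\le\Psi(u)\})\ge1-\epsilon$ for every $u$;
- (c) $\Psi(u_0)=0$ and $P'(u_0,\{\Psi\ge\Delta\})\ge1-\epsilon$.

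**Theorem 9 (Convex potentials).** If $\dim\mathcal H<\infty$, then $P'$ inherits from $P$ over all convex potentials if and only if the condition of Theorem 7 holds. If $\dim\mathcal H=\infty$, it does so if and only if

- $A'=A^n$ for some $n\ge1$, or
- $A'=g(A)$ for some $g\in\mathcal P$ with $g'(1)<\infty$ and $g(1)<1$.

*Proof. Sufficiency.* Powers are covered by Theorem 6. So let $A'=g(A)$ with $g\in\mathcal P$ and $g'(1)<\infty$, and let (2) hold for every $u$.

Choose a compact convex set $K\ni0$ with $N(0,Q)(K)>1-\delta$. For each $u$ there is then $z\in K$ with $\Phi(Au+z)\le\Phi(u)+c$. By iteration we obtain points $z_n$ in the compact convex set $K_\infty=\{\sum_{j\ge0}A^jy_j:y_j\in K\}$ with

$$\Phi(A^nu+z_n)\le\Phi(u)+nc,\qquad n\ge0.$$

Put $z=\sum p_nz_n\in K_\infty$.

Suppose that $g(1)<1$. Take a compact set $K'$ with $N(0,Q')(K')\ge1/2$. For $\xi\in K'$, convexity gives

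$$\Phi(A'u+\xi)\le\sum_np_n\Phi(A^nu+z_n)+(1-g(1))\,\Phi\Big(\frac{\xi-z}{1-g(1)}\Big)\le\Phi(u)+c\,g'(1)+c_2.$$

Here $c_2$ is the maximum of $\Phi$ on the compact set $(K'-K_\infty)/(1-g(1))$. Thus $P'$ satisfies (2).

Now suppose that $g(1)=1$ and $\dim\mathcal H<\infty$. Pick $m\ge1$ with $p_m>0$, which is possible because $A'\ne I$. The kernel $P^m$ satisfies (2) with constants $mc$ and $\delta^m$, and its noise has a bounded density. Hence, for some $R$, the sets

$$D_u=\{\zeta:\|\zeta\|\le R,\ \Phi(A^mu+\zeta)\le\Phi(u)+mc\}$$

have Lebesgue measure bounded below uniformly in $u$. The same is true of the sets $\sum_{n\ne m}p_nz_n+p_mD_u$, and these lie in a fixed ball. So their $N(0,Q')$-measure is bounded below. For $\xi$ in such a set, convexity gives $\Phi(A'u+\xi)\le\Phi(u)+c\,g'(1)$. Again $P'$ satisfies (2).

*Necessity.* The condition of Theorem 7 is necessary, which settles the finite dimensional case. Let $\dim\mathcal H=\infty$, and suppose that this condition holds but neither of the two alternatives does. By the observations preceding Theorem 7, the hypothesis of Lemma 8 is satisfied.

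Apply the lemma successively with $\epsilon_k=2^{-k-1}$ and $r_k=k+\max_{j<k}\|u_j\|$, where $r_1=1$. This gives potentials $\Psi_k$ and points $u_k$. Choose positive numbers $\Lambda_k$ recursively such that

$$\Lambda_k\Delta\ge k+\sum_{j<k}\Lambda_j\Psi_j(u_k),$$

and let $\Phi=\sum_k\Lambda_k\Psi_k$. By (a), only finitely many terms are nonzero on any ball, so $\Phi$ is a convex potential. By (b), $P(u,\{\Phi\le\Phi(u)\})\ge1/2$ for every $u$. Hence $M$ has a gap.

By (a) and (c), $\Phi(u_k)=\sum_{j<k}\Lambda_j\Psi_j(u_k)$. Therefore

$$P'\big(u_k,\{\Phi\ge\Phi(u_k)+k\}\big)\ge1-\epsilon_k .$$

By Proposition 3, $M'$ has no gap. ∎

### 3.3 Quadratic potentials

We call a potential *quadratic* if

$$\Phi(u)=\tfrac12\|u-u^\dagger\|_W^2,\qquad\|u\|_W^2:=\langle Wu,u\rangle,$$

where $W$ is bounded, self-adjoint and positive semidefinite, and $u^\dagger\in\operatorname{Im}C^{1/2}$.

Up to an additive constant, this covers every linear inverse problem $\Phi(u)=|y-Lu|^2/(2\sigma^2)$ with bounded $L:\mathcal H\to\mathbb R^m$. Indeed, $L(\operatorname{Im}C^{1/2})=\operatorname{Im}L$, and we can take $W=\sigma^{-2}L^*L$.

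**Lemma 10.** For a quadratic potential, $\operatorname{gap}(M)>0$ if and only if $\|Au\|_W\le\|u\|_W$ for all $u$.

*Proof.* Put $y=u-u^\dagger$. A proposed state $v$ satisfies $v-u^\dagger=Ay+\zeta$, where $\zeta\sim N((A-I)u^\dagger,Q)$. Hence

$$2\Phi(v)-2\Phi(u)=\|Ay\|_W^2-\|y\|_W^2+2\langle WAy,\zeta\rangle+\|\zeta\|_W^2.$$

If $\|Ay\|_W>\|y\|_W$ for some $y$, replace $y$ by $ty$. The right-hand side tends to infinity almost surely as $t\to\infty$, so (2) fails.

For the converse, $(1-b^2)C\le Q\le C$ gives $\operatorname{Im}Q^{1/2}=\operatorname{Im}C^{1/2}$. Thus $(A-I)u^\dagger=Q^{1/2}h$ for some $h$. The mean of the Gaussian variable $\langle WAy,\zeta\rangle$ is therefore at most $\|h\|$ times its standard deviation. So this variable is nonpositive with probability at least some $\delta_0>0$ that does not depend on $y$. Choosing $c$ with $\mathbb P(\|\zeta\|_W^2>2c)\le\delta_0/2$ gives (2). ∎

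Let $\mathcal S$ denote the set of holomorphic functions on $\mathbb D$ with real Taylor coefficients and $|g|\le1$.

**Theorem 11 (Schur functions).** $P'$ inherits from $P$ over the quadratic potentials if and only if $A'=g(A)$ for some $g\in\mathcal S$.

*Proof.* Let $g\in\mathcal S$, and suppose that $A$ is a contraction for the seminorm $\|\cdot\|_W$. Then $A$ induces a contraction on the Hilbert space obtained by taking the quotient, completing and complexifying. By (A4), $\|g(\rho A)u\|_W\le\|u\|_W$ for $0<\rho<1$. Let $\rho\uparrow1$ and apply Lemma 10.

Conversely, assume inheritance. For a continuous linear functional $\ell$, define $W$ by

$$\|u\|_W^2=\sum_{n\ge0}\ell(A^nu)^2. \tag{5}$$

Then $\|Au\|_W\le\|u\|_W$. By Lemma 10, it follows that $\|A'u\|_W\le\|u\|_W$.

Let $e$ be an eigenvector of $B$ and $x=C^{1/2}e$. If $\ell(x)=0$, then $\|x\|_W=0$, and hence $\ell(A'x)=0$. As $\ell$ is arbitrary, $A'x$ is a multiple of $x$. So $B'$ is scalar on each eigenspace of $B$, that is, $B'=\gamma(B)$ for a function $\gamma:\mathcal E\to\mathbb R$.

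For a finite set $F\subset\mathcal E$, choose $\ell$ with $\ell(x_\beta)=1$ for all $\beta\in F$. With $u=\sum_{\beta\in F}c_\beta x_\beta$ we obtain

$$0\le\|u\|_W^2-\|A'u\|_W^2=\sum_{\beta,\tilde\beta\in F}c_\beta c_{\tilde\beta}\,\frac{1-\gamma(\beta)\gamma(\tilde\beta)}{1-\beta\tilde\beta}. \tag{6}$$

By Pick's theorem (A3), $\gamma$ extends to a function in $\mathcal S$. ∎

**Remark 12.** Let $\dim\mathcal H=\infty$, let $P$ be any pCN proposal, and let $\Gamma'\neq0$. Every function of $A=aI$ is scalar, whereas $A'$ is not. So the inheritance conjectured in [17, Section 4.5] fails in each of our classes.

The counterexamples require a mismatch between proposal and likelihood. If $\Gamma=W$, then $W^{1/2}A=f(W^{1/2}CW^{1/2})W^{1/2}$, and Lemma 10 gives a gap for every step size.

## 4 The role of the step size

### 4.1 Changing $s$ with $\Gamma$ fixed

**Theorem 13 (The threshold $\sqrt2$).** Let $P$ and $P'$ have the same $\Gamma$ and step sizes $s\neq s'$.

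1. If $s'\le s/\sqrt2$, then $P'$ inherits from $P$ over the quadratic potentials.
2. If $s'>s/\sqrt2$ and $\Gamma$ has infinite rank, there is a linear inverse problem with finitely many observations for which $\operatorname{gap}(M)>0=\operatorname{gap}(M')$.
3. If $\Gamma$ has infinite rank, then for no $s'\ne s$ does $P'$ inherit from $P$ over the convex Lipschitz potentials.

*Proof.* With $r=s'^2/s^2\ne1$ we have $B'=\gamma(B)$, where

$$\gamma(z)^2=1-r+rz^2.$$

This polynomial has two simple zeros, of modulus $\sqrt{|1-r|/r}$. They lie outside $\mathbb D$ exactly when $r\le1/2$. In that case the polynomial is bounded by one on $\mathbb D$, and its square root belongs to $\mathcal S$. Theorem 11 gives statement 1.

If $\Gamma$ has infinite rank, then so has $H$, and $\mathcal E$ is infinite. By the identity theorem, a holomorphic $g$ on $\mathbb D$ that agrees with $\gamma$ on $\mathcal E\setminus\{a\}$ satisfies $g^2=1-r+rz^2$ on $\mathbb D$. For $r>1/2$ the simple zeros make this impossible.

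By (A3), the quadratic form in (6) then takes a negative value for some finite $F\subset\mathcal E\setminus\{a\}$. Take $\ell=\sum_{\beta\in F}\ell_\beta$ in (5). Since $\ell_\beta\circ A=\beta\ell_\beta$, the resulting $W$ has finite rank. Lemma 10 gives statement 2.

For statement 3, only $r\le1/2$ remains, and the only candidate is $g=\sqrt{1-r+rz^2}$. Its coefficient of $z^4$ is negative, so $g\notin\mathcal P$. Apply Theorem 7. ∎

By Lemma 10, the failure in statement 2 occurs for all data and all noise levels. It involves only finitely many eigenvalues, so it also occurs for diagonal $\Gamma$ on $\mathbb R^N$ with $N$ large enough.

### 4.2 Crank-Nicolson families

There is another way of changing the step size which has no such threshold. Put $K=(I-B)(I+B)^{-1}$ and

$$B_\delta=(I-\delta K)(I+\delta K)^{-1}.$$

Then $B_1=B$, and by Remark 2 each $B_\delta$ with $0<\delta\le1$ is a gpCN proposal. In prior-whitened coordinates, it is the Crank-Nicolson scheme with time step $2\delta$ for the Ornstein-Uhlenbeck equation with drift $-Ku$ and standard Gaussian invariant law.

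**Theorem 14 (Mutual inheritance).** Let $\dim\mathcal H=\infty$. Then $M$ and $M'$ have a gap for the same quadratic potentials if and only if $B'=B_\delta$ for some $\delta>0$.

*Proof.* We have $B_\delta=g_\tau(B)$, where

$$g_\tau(z)=\frac{z-\tau}{1-\tau z},\qquad\tau=\frac{\delta-1}{\delta+1}\in(-1,1).$$

Both $g_\tau$ and its inverse $g_{-\tau}$ belong to $\mathcal S$. So the condition is sufficient by Theorem 11.

Conversely, Theorem 11 gives $g,\tilde g\in\mathcal S$ with $B'=g(B)$ and $B=\tilde g(B')$. If $B$ is scalar, then so is $B'$, and the claim follows.

Otherwise $g$ and $\tilde g$ are nonconstant, and both compositions $\tilde g\circ g$ and $g\circ\tilde g$ fix two points of $\mathbb D$. By the Schwarz lemma, both are the identity. So $g$ is an automorphism of $\mathbb D$ with real coefficients, which means $g=\pm g_\tau$. By (1), $g(b)\ge a'=g(a)$ with $b>a$. Hence the sign is positive. ∎

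For log-concave likelihoods, Theorem 9 provides a safe rule as well. Replacing $B$ by $(1-\theta)I+\theta\rho B$, with $\theta,\rho\in(0,1)$, preserves the gap for every convex potential.

### 4.3 The step sizes at which pCN has a gap

For a potential $\Phi$, let $\mathcal A(\Phi)$ be the set of all $a\in(0,1)$ such that the pCN Metropolis algorithm with step size $\sqrt{1-a^2}$ has a spectral gap.

**Theorem 15 (Sets of good step sizes).** Let $\dim\mathcal H\ge2$. A set $\mathcal A\subset(0,1)$ equals $\mathcal A(\Phi)$ for some potential $\Phi$ if and only if it is an $F_\sigma$ set closed under multiplication. In that case $\Phi$ can be chosen Lipschitz.

*Proof.* Write $P_a$ for the pCN proposal with mean operator $aI$. Since $P_aP_{\tilde a}=P_{a\tilde a}$ and (2) is stable under composition, $\mathcal A(\Phi)$ is closed under multiplication.

Next, let

$$J_aw(u)=\int\min\{w(u),w(v)\}\,P_a(u,dv).$$

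We have $\|J_aw-J_a\tilde w\|_{L_1(\mu_0)}\le2\|w-\tilde w\|_{L_1(\mu_0)}$. For bounded continuous $w$, the map $a\mapsto J_aw\in L_1(\mu_0)$ is continuous. By approximation, the same holds for $w=e^{-\Phi}$. Proposition 3 now shows that $\mathcal A(\Phi)$ is the union over $k$ of the relatively closed sets $\{a:J_aw\ge w/k\text{ a.e.}\}$.

Conversely, let $\mathcal A=\bigcup_{k\ge1}F_k$ be closed under multiplication, with each $F_k$ compact. For $t\in(0,1]$ define

$$\omega(t)=\min\{k_1+\dots+k_m:\ t=t_1\cdots t_m,\ t_i\in F_{k_i}\},$$

with $\omega(1)=0$ and $\min\emptyset=\infty$. Then $\omega(t\tilde t)\le\omega(t)+\omega(\tilde t)$, and $\omega$ is finite exactly on $\mathcal A\cup\{1\}$. Each set $\{\omega\le N\}$ is a finite union of products of compact sets, hence compact.

Choose vectors $x_k$ with $\operatorname{dist}(x_k,\mathbb Rx_j)\ge k$ for all $j\neq k$. Sufficiently long vectors at the angles $1/k$ in a fixed plane will do. Define the Lipschitz potential

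$$\Phi(u)=\inf_{j\ge1,\ 0<t\le1}\big\{\omega(t)+\|u-tx_j\|\big\}.$$

For $a\in\mathcal A$ we have $\Phi(au)\le\Phi(u)+\omega(a)$. For $a\in(0,1)\setminus\mathcal A$ we have $\Phi(x_k)=0$, while for every $N$

$$\Phi(ax_k)\ge\min\big\{ak,\ N,\ k\operatorname{dist}(a,\{\omega\le N\})\big\}.$$

Hence $\Phi(ax_k)\to\infty$. Corollary 4 gives $\mathcal A(\Phi)=\mathcal A$. ∎

The choice $\mathcal A=\{a\in(0,1):a^2\in\mathbb Q\}$ yields the example from the introduction.

## 5 Outlook

For bounded potentials, (2) holds for every gpCN proposal. The distinctions above are therefore due to the growth of $\Phi$, and they do not measure the efficiency of a chain in the bulk of the target. It would be useful to know the sharp quantitative loss along each admissible function $g$.

Other noise models raise further questions. For potentials of the form $\|Lu\|_{L_p}$, Corollary 4 turns inheritance into a von Neumann inequality for contractions on subspaces of $L_p$. We do not know the admissible functions for $1\le p<\infty$ with $p\ne2$.

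## Appendix

### A Classical results

**(A1) Hypercontractivity** [11, Chapters 4 and 5]. The second quantization of a contraction $T$ is a contraction from $L_p(\mu_0)$ to $L_2(\mu_0)$ if $\|T\|^2\le p-1$, and its norm on $L_2^0(\mu_0)$ is $\|T\|$. The Markov operator $P$ is the second quantization of $B$, and thus the square of the self-adjoint second quantization of $B^{1/2}$. With $\eta(du,dv)=\mu_0(du)P(u,dv)$, this gives

$$\eta(S\times S)\le\mu_0(S)^{2/(1+b)},\qquad\eta(S\times S^c)\ge(1-b)\,\mu_0(S)\,\mu_0(S^c).$$

**(A2) Gaussian Poincaré inequality** [3, Section 5.5]. Let $G$ be Lipschitz with $|G(u+C^{1/2}h)-G(u)|\le\theta\|h\|$ for all $u,h$. If $Q\le C$, then the variance of $G$ under $N(m,Q)$ is at most $\theta^2$.

**(A3) Pick's theorem** [2]. Let $E\subset(-1,1)$ and $\gamma:E\to\mathbb R$. Then $\gamma$ extends to a function in $\mathcal S$ if and only if, for every finite $F\subset E$, the matrix

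$$\Big(\frac{1-\gamma(\beta)\gamma(\tilde\beta)}{1-\beta\tilde\beta}\Big)_{\beta,\tilde\beta\in F}$$

is positive semidefinite. Infinite sets $E$ are covered by Montel's theorem. Real coefficients are obtained by averaging $g(z)$ and $\overline{g(\bar z)}$.

**(A4) Von Neumann's inequality** [2]. If $T$ is a contraction on a Hilbert space, $g\in\mathcal S$ and $0<\rho<1$, then $\|g(\rho T)\|\le1$.

### B Proof of Lemma 8

Fix $g\in\mathcal R$ and write $q(z)=\sum q_nz^n$ for elements of $\mathcal P$. Put $s_n=\sqrt{1-a^{2n}}$. The idea is that the noise of $P'$ is strictly larger than the corresponding mixture of the noises of the kernels $P^n$. In infinite dimensions a seminorm can detect this with high probability.

*Step 1: the margin.* Let $q\in\mathcal R$. By (1) and the strict concavity of $t\mapsto\sqrt{1-t^2}$,

$$\sum_nq_ns_n<\sqrt{1-q(a)^2}=s'.$$

The left-hand side equals $1-\sum q_n(1-s_n)$, which is continuous on the compact set $\mathcal R$. So there is $\Delta>0$ with

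$$\sum_nq_ns_n<s'-4\Delta\qquad\text{for all }q\in\mathcal R. \tag{7}$$

*Step 2: the seminorm.* We choose orthonormal eigenvectors $v_1,v_2,\ldots\in\operatorname{Im}C^{1/2}$ of $B$, with eigenvalues $\beta_i\to a$. We also choose a vector $h$, orthogonal to all $v_i$, such that $q\in\mathcal P$ and $q(B)h=g(B)h$ imply $q\in\mathcal R$.

- If $\mathcal E$ is infinite, split $\mathcal E\setminus\{a\}$ into two infinite sets. Take the $v_i$ to be the $e_\beta$ for $\beta$ in the first set. Let $h$ be a combination of all $e_\beta$ with $\beta$ in the second set, with nonzero coefficients. The identity theorem gives the required property.
- If $\mathcal E$ is finite, take $h=\sum_{\beta\in\mathcal E}e_\beta$. Here $H$ has finite rank, so $\operatorname{Im}C^{1/2}\cap\ker H\cap h^\perp$ is infinite dimensional. Choose the $v_i$ in this space.

Put $x=C^{1/2}h$ and

$$\nu_d(u)=\Big(\frac1d\sum_{i=1}^d\ell_{v_i}(u)^2\Big)^{1/2}.$$

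This continuous seminorm vanishes at $A'x$ and at every $A^nx$. It satisfies $\nu_d(C^{1/2}k)\le\|k\|/\sqrt d$ for all $k\in\mathcal H$.

Under the noise of $P^n$, the $\ell_{v_i}$ are independent and centered with variances $1-\beta_i^{2n}\le s_n^2$. So the mean of $\nu_d$ is at most $s_n$. Under $N(0,Q')$, their variances are $1-g(\beta_i)^2\to s'^2$. So $\nu_d\to s'$ in probability as $d\to\infty$.

Fix $\vartheta\in(b,1)$, and choose $d$ so large that

$$N(0,Q')(\nu_d<s'-\Delta)\le\frac\epsilon2,\qquad\frac{4}{d\,\Delta^2(1-\vartheta)^2}\sum_{n\ge0}\Big(\frac b\vartheta\Big)^{2n}\le\epsilon. \tag{8}$$

*Step 3: separation.* Let $\|\nu_d\|=\sup_{\|u\|\le1}\nu_d(u)$ and $L=1+r(1+\|\nu_d\|)\sup_n\|A^n\|$. Consider

$$\mathcal D=\Big\{(q(A)x,\,t):\ q\in\mathcal P,\ t\le L-\sum_nq_n(L-s_n)\Big\}\subset\mathcal H\times\mathbb R .$$

This set is convex. It is closed by the compactness of $\mathcal P$ and Fatou's lemma. By Step 2 and (7), it does not contain $(A'x,s'-4\Delta)$.

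Separate this point strictly from $\mathcal D$ by a functional $(y,t)\mapsto\ell(y)+\kappa t$ that is larger at the point. We have $\kappa\ge0$, since $\mathcal D$ is unbounded below in $t$. We have $\kappa\neq0$, since $A'x=g(A)x$. Normalize $\kappa=1$ and put $T=\ell(A'x)+s'-4\Delta$. The choices $q=0$ and $q=z^n$ give

$$L\le T,\qquad\ell(A^nx)+s_n\le T\quad(n\ge0). \tag{9}$$

*Step 4: the potential.* Choose $\lambda>0$ so large that

$$\lambda\ge\|\ell\|,\qquad\lambda\ge\sqrt d\,\|\ell\|\,\|C^{1/2}\|,\qquad N(0,Q')(\ell<-\lambda\Delta)\le\epsilon/2.$$

Define

$$u_0=\lambda x,\qquad\psi=\ell/\lambda+\nu_d,\qquad\Psi(u)=\sup_{n\ge0}\big(P^n\psi(u)-T-\Delta\vartheta^n\big)_+ .$$

The functions $P^n\psi$ are convex and uniformly Lipschitz. By Step 2,

$$P^n\psi(u)\le\psi(A^nu)+s_n. \tag{10}$$

Hence $\Psi$ is a convex potential.

For $\|u\|\le r$, the right-hand side of (10) is at most $L\le T$. This proves (a).

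For $u=u_0$, the right-hand side of (10) equals $\ell(A^nx)+s_n\le T$ by (9). So $\Psi(u_0)=0$. If $\xi\sim N(0,Q')$, then with probability at least $1-\epsilon$,

$$\psi(A'u_0+\xi)=\ell(A'x)+\ell(\xi)/\lambda+\nu_d(\xi)\ge T+2\Delta.$$

On this event, the term $n=0$ in the definition of $\Psi$ is at least $\Delta$. This proves (c).

Finally, $|\psi(u+C^{1/2}k)-\psi(u)|\le2\|k\|/\sqrt d$. Since $A^nC^{1/2}=C^{1/2}B^n$, the function $P^n\psi$ satisfies the same bound with an additional factor $b^n$. By (A2), under $P(u,\cdot)$ it has variance at most $4b^{2n}/d$, and its mean is $P^{n+1}\psi(u)$.

By Chebyshev's inequality and (8), with probability at least $1-\epsilon$ a proposed state $v$ satisfies

$$P^n\psi(v)\le P^{n+1}\psi(u)+\Delta(1-\vartheta)\vartheta^n\qquad\text{for all }n\ge0.$$

On this event $P^n\psi(v)-\Delta\vartheta^n\le P^{n+1}\psi(u)-\Delta\vartheta^{n+1}$ for all $n$, so $\Psi(v)\le\Psi(u)$. This proves (b). ∎
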